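# A sharp lower bound on explicit solvability for scalar regime-switching Riccati equations and mean-field inter-bank control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how explicitly one can solve the coupled Riccati equations of scalar linear-quadratic control with a controlled drift, time-independent coefficients and an irreducible Markov chain. We attach to each system an effective number of regimes $d$. Over any differential field containing the complex constants, a solution is either algebraic or has transcendence degree at least $d$. No genericity is assumed. As an application, we study the inter-bank model of Ganet Somé and Korveh with time-independent coefficients, nonnegative mean-reversion rates and a regime-independent coefficient of the regular control. Its Riccati gains have a closed form if and only if the mean-reversion rate is the same in all regimes. If the $D\ge2$ rates are distinct, no gain can be obtained by solving finitely many algebraic equations, linear differential equations of any order, and algebraic differential equations of order less than $D$. Order $D$ suffices.

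## 1 Introduction

Linear-quadratic models are popular in mean-field control because they can often be solved by formulas. The optimal feedback comes from a Riccati equation, and a Riccati equation reduces to a linear system. The inter-bank model of Carmona, Fouque and Sun [1] and its mean-field control version [13] are solved in this way. Under regime switching there is one Riccati equation per regime, and the generator of the chain couples them (see, for example, [15, 17]). The usual reduction then no longer applies.

Ganet Somé and Korveh [7] recently added regime switching and a singular control to the inter-bank model. They express the optimal borrowing rate through an adjoint process, which they represent by means of a Volterra equation. They remark that the explicit solution method available for a deterministic mean-reversion rate fails when that rate depends on the chain. This leaves open whether another method could give the optimal feedback in closed form.

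We show that no method can, in a precise sense. Suppose that the coefficients do not depend on time, the chain is irreducible, the mean-reversion rates are nonnegative, and the regular control has the same positive coefficient in every regime. Merge the regimes as far as the mean-reversion rates and the generator allow. If at least two remain, then every finite construction of a Riccati gain by algebraic differential equations must solve a nonlinear equation whose order is at least the number of remaining regimes. Linear equations of any size may be used free of charge, and the bound is attained. The gains give the slope of the optimal feedback when the singular control is absent. When it is present, they give the marginal cost of a rare, large shortfall.

Questions of this kind go back to Painlevé and were made rigorous by Umemura [16] and others. The central property is *strong minimality*: over any differential field, the coordinates of a solution are either all algebraic or algebraically independent. Two groups of results are closest to ours. The first treats specific equations of low order, such as Liénard equations [6] and planar Lotka–Volterra systems [4]. The second treats generic equations of any order. DeVilbiss and Freitag [3] consider generic nonconstant coefficients. Jaoui [11] considers polynomial vector fields whose coefficients are algebraically independent over $\mathbb Q$, and notes that his generic vector fields supplied the only known new autonomous functions of order at least four in Painlevé's hierarchy.

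Coupled Riccati systems belong to neither group, since their dimension is arbitrary and their quadratic part is very special. We treat every dimension and every irreducible nonnegative coupling, with the sign of the switching rates taking the place of genericity. In particular, we obtain strongly minimal quadratic systems with integer coefficients in every dimension. We know of no earlier explicit family with this property. For systems with at least two regimes, none of them redundant, we also find all algebraic relations between different non-algebraic solutions.

Several of our tools are classical. The study of leading forms of invariant ideals follows [16], and the use of a singular point to constrain invariant varieties is in the spirit of [2, 11]. The logarithms in Lemma 3.5 come from Painlevé's small-parameter method [10, Chapter XIV]. Puiseux expansions are used for related purposes in [4, 6, 12]. The new step is to show that all positive-dimensional invariant varieties contain one distinguished solution, and that the Zariski closure of this solution is an affine space. We do not use the maximum principles of [7].

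Section 2 introduces the Riccati system and defines explicit solvability. Section 3 states and proves the main results. Section 4 treats the inter-bank model, and Section 5 concludes. The auxiliary results are proved in Appendix A.

## 2 A regime-switching Riccati system and the solvability problem

We study the system

$$
x_i'=f_i(x):=-x_i^2+\sum_{j=1}^D\mu_{ij}x_j+\nu_i,\qquad i=1,\dots,D, \tag{2.1}
$$

where $\mu_{ij},\nu_i\in\mathbb C$ and the prime denotes differentiation in the time to maturity $s$. We write $\mathbf 1=(1,\dots,1)$ and $\mu_{iJ}=\sum_{j\in J}\mu_{ij}$. Products and quotients of vectors are taken coordinatewise.

**Assumption 2.1.** The following conditions are in force throughout.

- (C1) The numbers $\mu_{ij}$, $i\ne j$, are real and nonnegative.
- (C2) The graph with an edge $i\to j$ whenever $i\neq j$ and $\mu_{ij}>0$ is strongly connected.

By a *differential field* we mean a field containing $\mathbb C$, with a derivation that vanishes on $\mathbb C$. Further constants are allowed. The fields and solutions in any one statement lie in a common differential field, for example the germs of meromorphic functions at a point. A vector is *algebraic over* $K$ if all its coordinates are. A complex variety is *invariant* if its ideal is preserved by $\sum_i f_i\,\partial/\partial x_i$.

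**Definition 2.2.** Let $r\ge1$. An *$r$-tower* is a chain of differential fields $\mathbb C=K_0\subset K_1\subset\dots\subset K_m$ in which each step has one of the following forms.

- (T1) The transcendence degree of $K_{l+1}$ over $K_l$ is at most $r$.
- (T2) $K_{l+1}=K_l(y_1,\dots,y_N)$, where $y'=My$ for a matrix $M$ over $K_l$ of any size $N$.

We identify a tower with its top field. The *level* of a function is the least $r\ge 1$ such that the function lies in an $r$-tower. A function has a *closed form* if its level is one.

A step (T1) can adjoin a root of a polynomial or a solution of an algebraic differential equation of order at most $r$. Closed forms therefore include the elementary, hypergeometric, Bessel, elliptic and Lambert functions, evaluated at arguments already constructed. They also include antiderivatives of closed forms, and solutions of ordinary matrix Riccati equations of any size with closed-form coefficients. Limits and infinite series are not among the allowed operations.

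Our problem is to find the level of a solution of (2.1). The answer is governed by a formal solution that corresponds to an infinite terminal penalty.

**Lemma 2.3.** *System (2.1) has a unique formal solution $\Gamma$ with $\Gamma_i\in s^{-1}+\mathbb C[[s]]$ for all $i$. It satisfies*

$$
\Gamma_i(s)=\frac1s+\frac12\sum_{j}\mu_{ij}+O(s). \tag{2.2}
$$

*For any field $k\supset\mathbb C$, every solution of (2.1) in Puiseux series over $k$, with the derivation $d/ds$, either equals $\Gamma$ or lies in $k[[s]]^D$.*

*Proof.* See Appendix A. ∎

We call $\Gamma$ the *polar solution*. Write $i\sim j$ if $\Gamma_i-\Gamma_j$ is constant. The number $d$ of equivalence classes is the *effective number of regimes*. We define the $d$-dimensional affine space

$$
\mathcal M=\{x:\ x_i-x_j=\Gamma_i-\Gamma_j\ \text{ whenever } i\sim j\}.
$$

The system is *reduced* if $d=D$. By (2.2), it is reduced whenever the row sums of $\mu$ are distinct.

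We shall use the following standard facts.

- (F1) In a Noetherian $\mathbb Q$-algebra, a derivation that preserves an ideal preserves each of its minimal primes [14].
- (F2) An Artinian local $\mathbb Q$-algebra contains a field that maps isomorphically onto its residue field. The Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field [5, Theorem 7.7 and Corollary 13.15].
- (F3) The degree of a positive-dimensional projective variety is the sum of the degrees of the components of a proper hyperplane section, counted with multiplicity. A variety of degree one is linear [9, Section I.7].
- (F4) Let $K$ be algebraically closed of characteristic zero. A finite extension of the rational function field $K(x_1,\dots,x_D)$ that is unramified over every irreducible polynomial is trivial. This combines purity of the branch locus with the simple connectedness of affine space [8].

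## 3 Main results and proofs

### 3.1 Main results

**Theorem 3.1 (Transcendence bound).** *Suppose Assumption 2.1 holds. Let $K$ be a differential field, and let $x$ be a solution of (2.1) that is not algebraic over $K$. Then every polynomial over $K$ that vanishes at $x$ vanishes identically on $\mathcal M$. In particular, any $d$ coordinates of $x$, one from each class, are algebraically independent over $K$.*

*Moreover, $\mathcal M$ is invariant and lies in every irreducible invariant variety of positive dimension.*

Thus every reduced system is strongly minimal. An example in each dimension $D\ge2$ is

$$
x_i'=-x_i^2+i\,x_i+x_{i+1},\qquad i=1,\dots,D,\qquad x_{D+1}:=x_1 .
$$

**Corollary 3.2 (Level of a solution).** *Suppose Assumption 2.1 holds, and let $x$ solve (2.1).*

1. *If all differences $x_i-x_j$ lie in $\mathbb C$, then every $x_i$ has a closed form.*
2. *Otherwise, every $x_i$ is transcendental over every $r$-tower with $r<\max(d,2)$. If in addition $x$ satisfies the equations of $\mathcal M$, then every $x_i$ has level exactly $d$.*

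The second theorem shows that other solutions do not help either.

**Theorem 3.3 (Independence of solutions).** *Consider finitely many solutions, none algebraic over a differential field $K$, of reduced systems of dimension at least two that satisfy Assumption 2.1. The systems may differ. Suppose the coordinates of these solutions, taken together, are algebraically dependent over $K$. Then two of the solutions, say $x$ and $y$ with coupling matrices $\mu$ and $\tilde\mu$, have the same dimension and satisfy*

$$
y_i=x_{\pi(i)}+\tfrac12\big(\tilde\mu_{ii}-\mu_{\pi(i)\pi(i)}\big)\quad\text{for all } i, \tag{3.1}
$$

*for some permutation $\pi$.*

**Remark 3.4.** The proof of Theorem 3.1 has three steps. We first show that the variety of relations of $x$ contains $\Gamma$. We then show that the Zariski closure of $\Gamma$ has a single component at infinity, which is linear in the variables $1/x_i$. Finally, (C1) and (C2) force this component to be linear in the $x_i$ as well.

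We now fix notation for the auxiliary lemmas. A derivation extends uniquely to the algebraic closure, so we may assume that $K$ is algebraically closed. Let $\delta$ be its derivation, and let $\partial_i=\partial/\partial X_i$. The ideal $\mathfrak p\subset K[X_1,\dots,X_D]$ of polynomials vanishing at $x$ is prime. It is preserved by

$$
\partial=\delta+\sum_i f_i(X)\,\partial_i ,
$$

where $\delta$ acts on coefficients. Let $V$ be the variety of $\mathfrak p$, let $n\ge1$ be its dimension, and let $\bar V\subset\mathbb P^D$ be its closure. Write $\tilde{\mathfrak p}\subset K[X,h]$ for the homogenisation of $\mathfrak p$.

The zero set of $\tilde{\mathfrak p}+(h)$ is a cone in $K^D$ of pure dimension $n$. We call its irreducible components the *asymptotic cones* of $V$.

**Lemma 3.5.** *Let $C$ be an asymptotic cone, with ideal $\mathfrak q\subset K[X]$ and generic point $\chi$. Then all $\chi_i$ are nonzero, and $\mathbf 1\in C$. For each $j$, with $J=\{l:\chi_l=\chi_j\}$,*

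$$
\sum_i \mu_{iJ}(\chi_i-\chi_j)^2\,(\partial_iG)(\chi)=0\qquad\text{for all }G\in\mathfrak q. \tag{3.2}
$$

*Proof.* See Appendix A. ∎

In particular, $\bar V$ contains the point $o$ given by $h=0$, $X=\mathbf 1$. Near $o$ we use the coordinates $\tau=h/X_1$ and $y_i=X_1/X_i-1$, $2\le i\le D$.

Along $\Gamma$ we have $\tau=s+O(s^2)$ and $y_i=O(s)$. Hence $\Gamma$ is a formal curve $y_i=\gamma_i(\tau)$ with $\gamma_i\in\tau\mathbb C[[\tau]]$. Put

$$
z_i=y_i-\gamma_i(\tau),\qquad \mathcal O=K[[\tau,z]],\qquad \mathfrak z=(z_2,\dots,z_D),\qquad \theta=\tau\partial .
$$

In the chart $h=1$, equation (2.1) gives $\partial(1/X_i)\in1+\tau\mathcal O$. Hence $\theta y_i\in-y_i+\tau\mathcal O$. Also $\theta z_i\in\mathfrak z$, because $\Gamma$ is a solution. Therefore $\theta$ is a derivation of $\mathcal O$ with

$$
\theta\tau\in\tau+\tau^2\mathcal O,\qquad \theta z_i\in-z_i+\tau\mathfrak z,\qquad \theta a=\tau\,\delta a\quad(a\in K). \tag{3.3}
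$$

Let $\mathfrak J\subset\mathcal O$ be the ideal of $\bar V$. It is proper and is preserved by $\theta$. By flatness of completion, $\tau F\in\mathfrak J$ implies $F\in\mathfrak J$.

**Lemma 3.6.** *Let $e\in\{0,1\}$, and let $\lambda\in K[z]$ be a nonzero form of degree $e$. Suppose that, for some $k\geq0$, the ideal $\mathfrak J$ contains an element*

$$
F\equiv\tau^k\lambda \pmod{\tau^{k+1}\mathfrak z^e+\mathfrak z^{e+1}} .
$$

*Then $\mathfrak J$ contains such an element with $k=0$.*

*Proof.* See Appendix A. ∎

**Lemma 3.7.** *Let $W\subset\mathbb C^D$ be a linear subspace containing $\mathbf 1$. Partition the indices into blocks, placing $i$ and $j$ together when $w_i=w_j$ for all $w\in W$. Write $w_J$ for the common value on a block $J$. Suppose that*

$$
\big(\mu_{iJ}(w_i-w_J)^2\big)_{i=1}^D\in W\qquad\text{for every block } J \text{ and every } w\in W. \tag{3.4}
$$

*Then $W$ consists of all vectors that are constant on blocks.*

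*Proof.* See Appendix A. ∎

### 3.2 Proofs of the main results

*Proof of Theorem 3.1.* Let $V_0\subset\mathbb C^D$ be the zero set of all complex polynomials that vanish at $\Gamma$.

**Step 1: every $F\in\mathfrak p$ vanishes on $V_0$.** If $\mathfrak J\not\subset\mathfrak z$, then Lemma 3.6 with $e=0$ produces a unit in $\mathfrak J$, which is impossible. Hence $\mathfrak J\subset\mathfrak z$. This means that $F(\Gamma(s))=0$ in $K((s))$ for every $F\in\mathfrak p$.

Write $F=\sum_l a_lF_l$, where $F_l\in\mathbb C[X]$ and the $a_l\in K$ are linearly independent over $\mathbb C$. Since $\Gamma$ has complex coefficients, each $F_l(\Gamma)$ is zero. So $F$ vanishes on $V_0$.

It remains to show that $V_0=\mathcal M$. From now on we apply the lemmas with $K=\mathbb C$ and $x=\Gamma$, so that $V=V_0$.

**Step 2: the part of $V_0$ at infinity.** The image of $\mathfrak J$ in $\mathfrak z/\mathfrak z^2\cong\mathbb C[[\tau]]^{D-1}$ is the module of gradients of the equations of $V_0$ along $\Gamma$. Since $\Gamma$ is a generic point of $V_0$, the Jacobian criterion shows that this module has rank $D-n$.

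By the elementary divisor theorem, the module contains elements $\tau^{k_l}v_l$, $1\le l\le D-n$, where the $v_l$ belong to a basis of $\mathfrak z/\mathfrak z^2$. Their reductions $\lambda_l=v_l \bmod \tau$ are independent linear forms. Lemma 3.6 with $e=1$ gives

$$
G_l\in\mathfrak J,\qquad G_l\equiv\lambda_l(z)\pmod{\tau\mathfrak z+\mathfrak z^2},\qquad 1\le l\le D-n .
$$

Consider the scheme $\bar V_0\cap\{h=0\}$. It has pure dimension $n-1$, and the $G_l$ show that its tangent space at $o$ has dimension at most $n-1$. It is therefore regular at $o$. So exactly one component passes through $o$, and that component has multiplicity one. By Lemma 3.5, every component passes through $o$. Thus $V_0$ has a single asymptotic cone $C$, of multiplicity one.

Modulo $\tau$ we have $z=y$ and $\theta=-\sum_i y_i\,\partial/\partial y_i$. The image of $\mathfrak J$ in $\mathbb C[[y]]$ is preserved by this derivation, so it contains the homogeneous parts of its elements. In particular, it contains each $\lambda_l(y)$. Define

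$$
W=\{w\in\mathbb C^D:\ \lambda_l(w_2-w_1,\dots,w_D-w_1)=0,\ 1\le l\le D-n\}.
$$

Then $\mathbf 1\in W$, and $1/\chi$ satisfies the equations of $W$. Since $\dim W=n=\dim C$, the point $1/\chi$ is generic in $W$.

**Step 3: linearity.** Let $\sum_i\ell_iw_i$ be a linear form vanishing on $W$. Apply (3.2) to $G=X_1\cdots X_D\sum_i\ell_i/X_i\in\mathfrak q$. After removing a nonzero factor, we obtain

$$
\sum_i\ell_i\,\mu_{iJ}(w_i-w_J)^2=0
$$

at $w=1/\chi$, and hence on all of $W$. This is (3.4).

By Lemma 3.7, $W$ is the space of vectors that are constant on the blocks of a partition. Such a space is preserved by coordinatewise inversion, so $C=W$. By (F3), $\bar V_0$ has degree one, and $V_0$ is a translate of $W$.

Now $x_i-x_j$ is constant on $V_0$ exactly when $i\sim j$. The blocks are therefore the classes, and $V_0=\mathcal M$. This space is invariant because $\Gamma$ is a solution. Finally, the generic point of an irreducible invariant variety of positive dimension is a solution that is not algebraic over $\mathbb C$. By Step 1, that variety contains $\mathcal M$. ∎

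*Proof of Corollary 3.2.* In case 1, $\mathbb C(x)=\mathbb C(x_1)$ is a differential field of transcendence degree at most one.

In case 2, put $d^*=\max(d,2)$. We claim that, over any differential field $K$, the transcendence degree of $K(x)$ is zero or at least $d^*$. By Theorem 3.1, we need only exclude the value one. In that case the irreducible curve $V$ would equal $\mathcal M$, and $d=1$. All differences $x_i-x_j$ would then lie in $\mathbb C$, contrary to the hypothesis.

The solution $x$ is not algebraic over $\mathbb C$. By the claim, the property of not being algebraic survives every extension of transcendence degree less than $d^*$. In particular, it survives every step (T1).

Consider a step $K\subset K(y)$ with $y'=My$, where $x$ is not algebraic over $K$. Adjoin to $K(x,y)$ an $N\times N$ matrix $\Phi$ of new indeterminates, and set $\Phi'=M\Phi$. Then $x$ is not algebraic over $K(\Phi)$. The entries of $\Phi^{-1}y$ are constants. Adjoining them one at a time leads from $K(\Phi)$ to $K(\Phi,y)$ by differential extensions of transcendence degree at most $1<d^*$. Hence $x$ is not algebraic over $K(y)$.

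So $x$ is not algebraic over the tower, and Theorem 3.1 shows that each coordinate is transcendental over it. If $x$ satisfies the equations of $\mathcal M$, then $d\ge2$ and $\mathbb C\subset\mathbb C(x)$ is a $d$-tower. ∎

*Proof of Theorem 3.3.* Pass to a minimal dependent subfamily. By Theorem 3.1, it has at least two members, $x$ and $y$. Replace $K$ by the algebraic closure of the field generated over $K$ by the other members.

Each of $x$ and $y$ now has algebraically independent coordinates over $K$, while the pair is dependent. Theorem 3.1, applied over $K(x)$ and over $K(y)$, shows that each is algebraic over the field generated by the other. They have the same dimension $D$, and $L=K(x,y)$ is finite over $K(x)$.

We show that $y$ is polynomial in $x$. Let $g\in K[x]$ be irreducible. Then $g$ does not divide $g'$. Otherwise, the generic point of $\{g=0\}$ would be a solution of transcendence degree $D-1\geq1$, contrary to Theorem 3.1.

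Let $k$ be an algebraic closure of the fraction field of $K[x]/(g)$. Consider the differential homomorphism

$$
\mathcal T:K[x]\to k[[s]],\qquad \mathcal T(F)=\sum_{m\ge0}\big(F^{(m)}\bmod g\big)\frac{s^m}{m!}.
$$

Since $\mathcal T(g)$ has order one, the order of $\mathcal T(F)$ is the multiplicity of $g$ in $F$. So $\mathcal T$ embeds $K(x)$ in $k((s))$ and induces the $g$-adic valuation.

Every extension of this valuation to $L$ comes from an extension of $\mathcal T$ to an embedding of $L$ in the Puiseux field over $k$. Such an embedding respects the derivations, because $L/K(x)$ is algebraic. By Lemma 2.3, $\mathcal T(y)$ is a vector of power series or the polar solution of its system.

In the second case, $\mathcal T(K(y))\subset K((s))$. The vector $\mathcal T(x)$ is algebraic over this field, so its coefficients lie in $K$ by (F2). This is impossible, because its constant term is the generic point of $\{g=0\}$.

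Hence $\mathcal T(y)\in k[[s]]^D$ and $\mathcal T(L)\subset k((s))$. Thus $L$ is unramified over $g$, and $y$ has no pole there. As $g$ was arbitrary, (F4) gives $L=K(x)$, and then $y_i\in K[x]$ for all $i$.

Let $m\ge1$ be the largest degree of the $y_i$. In the equation for a coordinate of degree $m$, the left side has degree at most $m+1$ and the right side has degree $2m$. So $m=1$, say $y_i=\sum_j l_{ij}x_j+t_i$.

The quadratic terms give $\sum_jl_{ij}x_j^2=(\sum_jl_{ij}x_j)^2$. Since the $y_i$ are algebraically independent, it follows that $y_i=x_{\pi(i)}+t_i$ for a permutation $\pi$. The coefficient of $x_{\pi(i)}$ in the $i$-th equation gives $\mu_{\pi(i)\pi(i)}=\tilde\mu_{ii}-2t_i$, which is (3.1). ∎

**Remark 3.8.** Neither part of Assumption 2.1 can be dropped. If $\mu$ is triangular, the equations can be solved one at a time, and every solution has a closed form. For (C1), take $\nu=0$ and

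$$
\mu=\begin{pmatrix}0&1&1\\2&-1&2\\1&-1&4\end{pmatrix}.
$$

The row sums are distinct, (C2) holds, and only one off-diagonal entry is negative. Yet the surface $1/x_1-2/x_2+1/x_3=0$ is invariant. Indeed, at $1/x=(p-q,p,p+q)$ the derivative of the left side is $(3p+q)+4q+(3p-q)-(6p+4q)=0$.

## 4 Application: Explicit solvability of the inter-bank model

We consider the model of [7, Section 4] with time-independent coefficients. Let $\alpha$ be an irreducible Markov chain on $\{1,\dots,D\}$ with generator $\zeta$. Let $B$ be a Brownian motion, and let $U$ be uniform on $[0,1]$ and known at time zero. These are independent and generate the filtration. The reserve satisfies

$$
dX=\big[a_{\alpha}(\mathbb E[X]-X)+b_{\alpha}u\big]dt+\sigma\,dB-c_{\alpha}\,d\xi .
$$

The regular control $u$ is progressively measurable and square integrable. The singular control $\xi$ is adapted, càdlàg and nondecreasing, with $\xi(0)=0$ and $\xi(T)\in L^2$. With $Y=X-\mathbb E[X]$, the cost to be minimised is

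$$
J(u,\xi)=\mathbb E\Big[\int_0^T\Big(\frac12u^2+\varrho uY+\frac\varepsilon2Y^2\Big)dt+\frac\beta2Y(T)^2+\kappa\,\xi(T)\Big].
$$

We assume that

$$
a_i,\ c_i,\ \varrho\ge0,\qquad b_i,\ \beta,\ \kappa>0,\qquad \eta:=\varepsilon-\varrho^2\ge0. \tag{4.1}
$$

Put $A_i=a_i+\varrho b_i$. The *gains* $P_i$ are defined by

$$
P_i'=-b_i^2P_i^2-2A_iP_i+\eta+\sum_j\zeta_{ij}P_j,\qquad P_i(0)=\beta. \tag{4.2}
$$

By comparison, $0\le P_i(s)\le\beta+\eta s$, so the gains are analytic on $[0,\infty)$. Let $\mathcal V_i(X_0)$ be the infimum of the cost when $\alpha(0)=i$ and $X(0)=X_0$. The next proposition links the gains to the control problem. Its first part is the usual Riccati decoupling.

**Proposition 4.1.** *Suppose (4.1) holds, and let $x_0\in\mathbb R$.*

1. *If $c=0$, the optimal borrowing rate is*
$$
u^*(t)=\big(\varrho+b_{\alpha(t)}P_{\alpha(t)}(T-t)\big)\big(\mathbb E[X(t)]-X(t)\big)+\ell(t,\alpha(t))
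$$
*for a deterministic function $\ell$.*
2. *For arbitrary $c\ge0$, with $E_n=\{U\le n^{-2}\}$,*
$$
\lim_{n\to\infty}\big[\mathcal V_i(x_0-n1_{E_n})-\mathcal V_i(x_0)\big]=\tfrac12P_i(T).
$$

*Proof.* See Appendix A. ∎

Call a partition of the regimes a *lumping* if $a_i$ and the rates $\sum_{j\in J}\zeta_{ij}$, for all blocks $J$, depend only on the block of $i$.

**Theorem 4.2.** *Suppose the chain is irreducible and (4.1) holds.*

1. *If all differences $b_i^2P_i-b_j^2P_j$ are constant, then every gain has a closed form. Otherwise, none has.*
2. *Suppose $b_i=b$ for all $i$, and let $d$ be the least number of blocks in a lumping. Then every gain has level exactly $d$. In particular, the gains have a closed form if and only if $a_1=\dots=a_D$, and they have level $D$ if the $a_i$ are distinct.*
3. *In the setting of part 2, let $d\geq2$, and let $\beta_1,\dots,\beta_m>0$ be distinct terminal penalties. The resulting $md$ gains, one for each penalty and each block of the coarsest lumping, are algebraically independent over every $(d-1)$-tower.*

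*Proof.* The functions $x_i=b_i^2P_i$ solve (2.1) with $\mu_{ij}=\zeta_{ij}b_i^2/b_j^2$ for $i\neq j$. So Assumption 2.1 holds, and part 1 follows from Corollary 3.2.

For part 2, the system reads

$$
x'=-x^2-2Ax+\zeta x+b^2\eta\mathbf 1 .
$$

The vectors that are constant on the blocks of a lumping form an invariant space. By Theorem 3.1, this space contains $\mathcal M$. We show that $\mathcal M$ itself comes from a lumping.

By (2.2), $\mathcal M=-A+W$, where $W$ consists of the vectors that are constant on classes. Put $g=A^2-\zeta A$. In the variable $z=x+A$, the vector field is $-z^2+\zeta z+g+b^2\eta\mathbf 1$. It is tangent to $W$, so $g\in W$ and $\zeta W\subset W$.

Consequently, the solution of

$$
z'=-z^2+\zeta z+g,\qquad z(0)=(\max_iA_i)\mathbf 1,
$$

stays in $W$. The difference $e=z-A$ satisfies $e'=-e^2-2Ae+\zeta e$ and $e(0)\ge0$. Since $A\ge0$, comparison gives $0\le e_i(s)\le1/s$. Letting $s\to\infty$ shows that $A\in W$.

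Hence $\mathcal M=W$, the classes form the coarsest lumping, and the two definitions of $d$ agree. Since $x(0)=b^2\beta\mathbf 1\in\mathcal M$, the solution stays in $\mathcal M$.

If $a$ is constant, then $d=1$ and all gains coincide. Otherwise $d\ge2$, and $P_i'(0)-P_j'(0)=2\beta(a_j-a_i)\neq0$ for some $i,j$. In both cases, Corollary 3.2 gives level $d$.

For part 3, the restriction of the system to $\mathcal M$ is a reduced system of dimension $d$ that satisfies Assumption 2.1. By Corollary 3.2, none of the $m$ solutions is algebraic over the tower. If they were dependent, (3.1) would hold for two of them, with $\tilde\mu=\mu$. Summing (3.1) over $i$ at $s=0$ would show that their penalties are equal. ∎

**Remark 4.3.** When $d\ge2$, part 2 rules out any linearisation of the usual kind. No gain is an algebraic function of time and of finitely many solutions of linear systems, or of ordinary matrix Riccati equations, with closed-form coefficients. This holds however small the differences between the rates $a_i$ are.

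## 5 Conclusion

We have shown that the effective number of regimes bounds from below the transcendence degree of every non-algebraic solution of (2.1) with irreducible nonnegative coupling. For the inter-bank model under (4.1), with a common control coefficient, this gives the exact level of the gains. The loss of explicitness observed in [7] is therefore a property of the optimal feedback, and it is already present without transaction costs. The results concern finite formulas and time-independent coefficients. They place no restriction on series expansions or numerical approximation.

## Appendix A. Proofs of the auxiliary results

*Proof of Lemma 2.3.* Substitute $\Gamma_i=s^{-1}+\sum_{m\ge0}g_{im}s^m$ in (2.1). The coefficient of $s^{m-1}$ expresses $(m+2)g_{im}$ through coefficients of lower index. This gives existence, uniqueness and (2.2).

Let $x$ be a Puiseux solution, and let $\rho$ be the least order of its coordinates. Suppose first that $\rho\ge0$. If $\rho_1$ were the least non-integer exponent occurring in $x$, then $x'$ would contain $s^{\rho_1-1}$ and $f(x)$ would not. So $x\in k[[s]]^D$.

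Now let $\rho<0$, and let $I$ be the set of indices where this order is attained. For $i\in I$, comparing leading terms gives $\rho=-1$ and leading coefficient $1$.

For $i\notin I$, an order $\rho_i\in(-1,0)$ is impossible, since $x_i'$ would have order $\rho_i-1<\min(2\rho_i,-1)$. So $x_i$ has nonnegative order, and the coefficient of $s^{-1}$ in its equation gives $\mu_{iI}=0$. By Assumption 2.1, $I$ contains all indices.

Finally, $\Delta=x-\Gamma$ satisfies $\Delta'=-(x+\Gamma)\Delta+\mu\Delta$. If $\Delta\neq0$, its least order exceeds $-1$, whereas the leading terms of this equation force that order to be $-2$. Hence $x=\Gamma$. ∎

*Proof of Lemma 3.5.* The ideal $\tilde{\mathfrak p}$ is preserved by the homogenised derivation

$$
\tilde\partial=h\delta+\sum_i\Big(-X_i^2+h\sum_l\mu_{il}X_l+h^2\nu_i\Big)\partial_i,\qquad \tilde\partial h=0 .
$$

For $F\in\tilde{\mathfrak p}$, put $F_0=F|_{h=0}$. These polynomials form an ideal $\mathfrak p_\infty$, and $\mathfrak q$ is one of its minimal primes.

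Let $R$ be the localisation of the domain $K[X,h]/\tilde{\mathfrak p}$ at $(\mathfrak q,h)$. Then $S=R/h^2R$ is an Artinian local ring with residue field $k=K(\chi)$. By (F2), we may regard $S$ as a finite-dimensional $k$-algebra. Each $X_i-\chi_i$ is nilpotent in $S$.

The Taylor map

$$
\mathcal T:K[X,h]\to S[[s]],\qquad \mathcal T(F)=\sum_{m\geq0}(\tilde\partial^mF)\,\frac{s^m}{m!},
$$

is a ring homomorphism that vanishes on $\tilde{\mathfrak p}$ and turns $\tilde\partial$ into $d/ds$. It fixes $h$ and sends $a\in K$ to $a+hs\,\delta a$. Solving the differential equation for $\mathcal T(X)$ with $h^2=0$ gives

$$
\mathcal T(X_i)=\frac{X_i}{1+sX_i}+\frac{h}{(1+sX_i)^2}\sum_l\mu_{il}\int_0^s\frac{(1+tX_i)^2X_l}{1+tX_l}\,dt. \tag{A.1}
$$

Call an element of $S[[s]]=S\otimes_kk[[s]]$ *rational* if its coordinates in a $k$-basis of $S$ lie in $k(s)$. Rational elements form a subring, which contains each $(1+sX_i)^{-1}$.

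If $\chi_l=0$, then $X_l$ is nilpotent and the integral in (A.1) is a polynomial. If $\chi_l\ne0$, the integral is a polynomial plus $(1-X_i/X_l)^2\log(1+sX_l)$. In this case $\log(1+sX_l)-\log(1+s\chi_l)$ is rational, again by nilpotency.

Let $J$ run over the level sets of $\chi$ with nonzero value $\chi_J$. For $F\in\tilde{\mathfrak p}$, the identity $\mathcal T(F)=0$ now shows that

$$
\sum_J\log(1+s\chi_J)\;h\sum_i\frac{(\partial_iF_0)\big(X/(1+sX)\big)}{(1+sX_i)^2}\sum_{l\in J}\mu_{il}\Big(1-\frac{X_i}{X_l}\Big)^2
$$

is rational.

The series $1$ and $\log(1+s\chi_J)$ are linearly independent over $k(s)$. To see this, take a relation with the fewest logarithms and normalise one of their coefficients to $1$. Differentiation shows that all these coefficients are constant, and then residues give a contradiction. Hence the coefficient of each logarithm above is zero.

Setting $s=0$ gives $h\,\Xi_JF_0=0$ in $S$, where

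$$
\Xi_J=\sum_i\sum_{l\in J}\mu_{il}\Big(1-\frac{X_i}{X_l}\Big)^2\partial_i
$$

is a derivation of $K[X]_{\mathfrak q}$. Since $R$ is a domain and $h\ne0$, we get $\Xi_JF_0\in hR$. But $R/hR=K[X]_{\mathfrak q}/\mathfrak p_\infty K[X]_{\mathfrak q}$. So $\Xi_J$ preserves $\mathfrak p_\infty K[X]_{\mathfrak q}$ and, by (F1), also $\mathfrak qK[X]_{\mathfrak q}$. Evaluation at $\chi$ proves (3.2) whenever $\chi_j\neq0$.

If $\chi_i=0$, the choice $G=X_i$ gives $\mu_{iJ}=0$ for each of these sets $J$. By (C1), no edge leads from a zero coordinate of $\chi$ to a nonzero one. Since $\chi\neq0$, condition (C2) shows that there are no zero coordinates.

Finally, $\mathfrak p_\infty$ is preserved by $-\sum_iX_i^2\partial_i$, and so is $\mathfrak q$ by (F1). Take $p\in C$ with nonzero coordinates and a homogeneous $G\in\mathfrak q$. Taylor's formula gives $G(p/(1+sp))=0$ identically in $s$. Hence $G(sp/(1+sp))=0$, and evaluation at $s=\infty$ gives $G(\mathbf 1)=0$. ∎

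*Proof of Lemma 3.6.* It suffices to lower $k\ge1$ by one. Let $\mathfrak m$ be the maximal ideal of $\mathcal O$. By (3.3), $\theta$ acts $K$-linearly on each $\mathfrak m^N/\mathfrak m^{N+1}$. It multiplies a monomial by its degree in $\tau$ minus its degree in $z$.

Thus $\theta$, as a $\mathbb Q$-linear map of $\mathcal O/\mathfrak m^N$, is annihilated by a polynomial with integer roots. The projection onto its generalised eigenspace for $k-e$ is a polynomial in $\theta$ with rational coefficients. These projections are compatible as $N$ varies, and they define a map $\pi:\mathcal O\to\mathcal O$. Since ideals of $\mathcal O$ are closed, $\pi$ preserves every ideal that $\theta$ preserves.

One such ideal is $\mathfrak n=\tau^{k+1}\mathfrak z^e+\mathfrak z^{e+1}$. By (3.3), $\theta F\equiv(k-e)F$ modulo $\mathfrak n$. Hence $\pi F\in\mathfrak J$ and $\pi F\equiv\tau^k\lambda$ modulo $\mathfrak n$.

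On $\mathcal O/(\tau)=K[[z]]$, the derivation $\theta$ multiplies a form of degree $j$ by $-j$. Since $k-e\ge0$ and $F$ has no constant term, $\pi F$ vanishes modulo $\tau$. Write $\pi F=\tau G$. Then $G\in\mathfrak J$, and $G\equiv\tau^{k-1}\lambda$ modulo $\tau^k\mathfrak z^e+\mathfrak z^{e+1}$. ∎

*Proof of Lemma 3.7.* Apply (3.4) to a vector with different values on different blocks. This shows that $\mu_{iJ}$, for $i\notin J$, depends only on the block of $i$. Collapsing each block to one index preserves (C1), (C2) and (3.4). So we may assume that the blocks are singletons and $D\ge2$. We must show that $W$ contains every unit vector $e_i$.

Let $W_j=\{w\in W:w_j=0\}$. By polarisation of (3.4), $W_j$ is preserved by the diagonal matrices $\operatorname{diag}(\mu_{lj}w_l)_l$, $w\in W_j$. It is therefore preserved by the projections onto their joint eigenspaces. For an edge $i\to j$, put

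$$
I_{ij}=\{l:\ \mu_{lj}(w_l-w_j)=\mu_{ij}(w_i-w_j)\text{ for all }w\in W\}.
$$

This set contains $i$ but not $j$. The numbers $\mu_{lj}$, $l\in I_{ij}$, are positive. They are also distinct, because the blocks are singletons. Projecting a vector $w\in W_j$ with $\mu_{ij}w_i=1$ gives

$$
v^{ij}:=\sum_{l\in I_{ij}}\frac{e_l}{\mu_{lj}}\in W .
$$

The distinctness of the $\mu_{lj}$ has the following consequence.

($*$) If some $w\in W$ is constant on $I_{ij}$, with a value different from $w_j$, then $I_{ij}=\{i\}$ and $e_i\in W$.

In particular, $e_j\in W$ and $i\to j$ imply $e_i\in W$. By (C2), it is enough to find one unit vector in $W$.

Take any edge $i\to j$. We may suppose that $I_{ij}$ has at least two elements. Let $k\in I_{ij}$ maximise $\mu_{kj}$. For every other $l\in I_{ij}$ and every $w\in W$,

$$
w_k=(1-t_l)w_j+t_lw_l,\qquad t_l=\mu_{lj}/\mu_{kj}\in(0,1).
$$

Choose an edge $m\to k$. The vector $v^{mk}$ is nonnegative and vanishes at $k$. By the last display, it vanishes on all of $I_{ij}$. So $I_{mk}$ and $I_{ij}$ are disjoint. Then $v^{ij}$ vanishes on $I_{mk}$ but not at $k$, and ($*$) gives $e_m\in W$. ∎

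*Proof of Proposition 4.1.* We suppress the regime index and use $v=u+\varrho Y$ as the regular control. This is a bijective change of variable. With $\Lambda=\int c\,d\xi$, the problem becomes

$$
dX=(-AY+bv)\,dt+\sigma\,dB-d\Lambda,\qquad J=\mathbb E[Q(v,Y)+\kappa\xi(T)],
$$

where

$$
Q(v,Y)=\frac12\int_0^T(v^2+\eta Y^2)\,dt+\frac\beta2Y(T)^2 .
$$

By (4.2), the bounded process $\Pi(t)=P_{\alpha(t)}(T-t)$ has drift $b^2\Pi^2+2A\Pi-\eta$.

*Part 1.* Here $\xi=0$ is optimal. The cost is continuous, strictly convex and coercive in $v$, so it has a unique minimiser. By Picard iteration, there is a square-integrable process $p$ with

$$
dp=(Ap-\mathbb E[Ap]-\eta Y)\,dt+dM,\qquad p(T)=\beta Y(T),
$$

where $M$ is a martingale. Integration by parts shows that the gradient of the cost is $v+bp$. Hence $v=-bp$ at the minimiser.

Put $m=\mathbb E[X]$. The process $r=p-\Pi Y$ vanishes at $T$ and has drift

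$$
(A+b^2\Pi)\,r+\Pi\,\dot m-\mathbb E[Ap].
$$

The coefficients of this linear backward equation depend only on $(t,\alpha(t))$. By the Markov property, so does $r(t)$. Finally, $u^*=-(\varrho+b\Pi)Y-br$.

*Part 2.* Suppose $dZ=(-AZ+bv)\,dt-d\Lambda$, with a deterministic $Z(0)<0$. Put $N=\min(Z,0)$. Apart from a martingale and a nondecreasing term due to $\Lambda$, the process $\frac12\Pi N^2$ has drift

$$
\tfrac12(v+b\Pi N)^2-\tfrac12v^2-\tfrac12\eta N^2 .
$$

Therefore

$$
\mathbb E[Q(v,Z)\mid\mathcal F_0]\ge\tfrac12P_i(T)Z(0)^2, \tag{A.2}
$$

with equality when $\Lambda=0$ and $v=-b\Pi Z$. Let $(v^\circ,Z^\circ)$ be this bounded optimal pair for $Z(0)=-1$.

For the upper bound, take any control $(v,\xi)$ for the initial value $x_0$. Use $(v+n1_{E_n}v^\circ,\xi)$ for the initial value $x_0-n1_{E_n}$. By Gronwall's lemma, the new centred state is $Y+n1_{E_n}Z^\circ+O(1/n)$, uniformly. The cross terms in the cost tend to zero by the Cauchy–Schwarz inequality. So the cost tends to the original cost plus $\frac12P_i(T)$.

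For the lower bound, take $1/n$-optimal controls $(v_n,\xi_n)$ for $x_0-n1_{E_n}$, with states $X_n$. Their costs are bounded. Hence $v_n$ and $Y_n(T)$ are bounded in $L^2$, and $\xi_n(T)$ is bounded in $L^1$. Gronwall's lemma in $L^1$ bounds $\mathbb E[X_n]$ uniformly, so $X_n(T)$ is bounded in $L^2$. Variation of constants then bounds $\int_0^Te^{-\int_t^TA}\,d\Lambda_n(t)$, and hence $\Lambda_n(T)$, in $L^2$.

Let $Z_n$ be driven by $(v_n,\Lambda_n)$, with $Z_n(0)=-n$. On $E_n$ we have $\sup|Y_n-Z_n|\le C(1+\sup|B|)$. By (A.2), the cost incurred on $E_n$ is at least $\frac12P_i(T)-o(1)$.

Let $\hat X_n$ start from $x_0$ and use the control $1_{E_n^c}(v_n,\xi_n)$. By the $L^2$ bounds, the data of the equations for $X_n$ and $\hat X_n$ differ by $O(1/n)$ in $L^1$. Their means therefore differ by $O(1/n)$, uniformly in time. It follows that $\sup|Y_n-\hat Y_n|\le C/n$ off $E_n$, while $\sup|\hat Y_n|\le C(1+\sup|B|)$ on $E_n$.

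So the cost incurred by $X_n$ off $E_n$ equals the total cost of $\hat X_n$ up to $o(1)$. It is therefore at least $\mathcal V_i(x_0)-o(1)$. Adding the two contributions proves the lower bound. ∎
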